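# Multilevel truncated aggregate method and nearly tight bounds on gradient and Hessian calculations in nonconvex programming

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, how many gradients and Hessians of individual functions are needed for a high-dimensional nonconvex program with $q$ inequality constraints, when function values are not charged. The Hessians are Lipschitz continuous and a feasible starting point is given. The aim is a Fritz John point with gradient tolerance $\varepsilon$ and with feasibility and complementarity tolerance $\delta\ge\varepsilon^{3/2}$. Normalize the Lipschitz constant and the initial objective gap to one, and let $\varepsilon$ be at most a small multiple of $q^{-1/6}$. Then the worst-case number is of order $q\varepsilon^{-3/2}$ for deterministic methods, and $q^{3/4}\varepsilon^{-3/2}+q^{4/5}\varepsilon^{-6/5}\delta^{-1/5}$ for randomized methods. The second bound is attained by a new multilevel truncated aggregate method. The lower bounds hold when the dimension exceeds a polynomial in $q$, $1/\varepsilon$ and the total number of queries. Corresponding results are proved for derivatives of every order $p\ge2$.

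Keywords: nonlinear programming; nonconvex programming; truncated aggregate function; evaluation complexity; lower bound

AMS Subject Classification: 90C30; 90C26; 90C60; 68Q25

## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in R^n\mid g_j(x)\le0,\ j=1,\dots,q\},\tag{1}$$

where the functions are smooth, possibly nonconvex, and $q$ is large. Write $g_0=f$. A point $x$ is an *$(\varepsilon,\delta)$-Fritz John (FJ) point* if there are $\lambda_0,\dots,\lambda_q\ge0$ with sum one such that

$$\Big\|\sum_{j=0}^q\lambda_j\nabla g_j(x)\Big\|\le\varepsilon,\qquad \max_{j\ge1}g_j(x)\le\delta,\qquad\sum_{j=1}^q\lambda_j|g_j(x)|\le\delta.\tag{2}$$

Under a constraint qualification, such points are approximate Karush–Kuhn–Tucker (KKT) points (Remark 1).

The aggregate function, or exponential penalty [11,13], replaces the constraints by a single smooth one. Yu, Feng and Zhang [20] based a homotopy method on it. The gradient and Hessian of this function still involve every constraint. Following [19], Xiao, Xiong and Yu [18] therefore compute all the constraint values and use them to select the few constraints to be differentiated. They prove that their corrector remains quadratically convergent, and they report large savings. Their analysis does not bound the number of selected constraints. This leaves a basic question: how many gradient and Hessian calculations can any selection rule save?

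We answer this question in the worst case. Let the derivatives of order $p\ge2$ be $L$-Lipschitz, and let $\Delta$ bound the objective gap at a feasible starting point. Put

$$\ell=\Big(\frac\varepsilon L\Big)^{1/p},\quad N=\frac{\Delta}{\varepsilon\ell},\quad r=\frac{\delta}{\varepsilon\ell},\quad T_*=\min\{(qr)^{1/(2p+1)},\,q^{1/(2p)}\}.\tag{3}$$

We assume $r\ge1$. This says that $\delta$ is at least of the order of the error of a Taylor model over its natural step length $\ell$. Differentiating every function at every iteration then costs $O(qN)$ evaluations when $N\ge1$. For $N$ larger than a constant times $T_*$, and in sufficiently high dimension, we prove the following.

- Every deterministic method needs a number of derivative evaluations of order $qN$. No deterministic truncation rule saves more than a constant factor on this class.
- A randomized method needs only $qN/T_*$ evaluations, up to logarithmic factors.
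- No randomized method can improve the order $qN/T_*$.

For $p=2$, the case of gradients and Hessians, $qN/T_*$ is of the order

$$\Delta\left(\frac{q^{3/4}L^{1/2}}{\varepsilon^{3/2}}+\frac{q^{4/5}L^{2/5}}{\varepsilon^{6/5}\delta^{1/5}}\right).\tag{4}$$

Thus the factor $q$ becomes $q^{4/5}$ at $r=1$. It becomes $q^{3/4}$ for the usual choice $\delta=\varepsilon$, once $\varepsilon\le L/\sqrt q$.

The high-order methods for constrained problems in [2,5] count evaluations of all the functions together. Individual evaluations have been counted mainly for unconstrained averages of $q$ functions. For these, Zhou, Xu and Gu [21] obtained the factor $q^{4/5}$ when $p=2$, and Emmenegger, Kyng and Zehmakan [7] showed that deterministic methods need the factor $q$. Wu et al. [17] recently proved that the optimal randomized factor is $q^{1-1/(2p)}$. Our results show that $q$ nonconvex inequality constraints have this same factor when $r\ge q^{1/(2p)}$, and a larger one for tighter tolerances. Sampling within constraints that are averages is studied in [6]. Separate counts of values and gradients for convex minimax problems appear in [4,9]. We know of no earlier matching bounds for (1) with $p\ge2$.

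The main difficulty does not arise for averages. The weights of the constraints depend on $x$, and the local model is a maximum of nonconvex polynomials whose curvature is not bounded by our assumptions. The weights can therefore change completely during a step that gains almost nothing, which makes a sample of constraints obsolete. We split the vector of function values into logarithmically many summands and aggregate each one separately. If the weights of two neighbouring summands differ by $a$ in the 1-norm, averaging the summands lowers a potential by a multiple of $a^2$. The sample size needed to correct for such a difference is also proportional to $a^2$. Hence the decrease pays for every new sample.

Several ingredients have precedents. Old Taylor models serve as control variates in [21], and constraints are sampled by their exponential weights in [4]. Telescoping gradient estimators appear in [8] and, in tree form, in [1]. Regularization around several centres on dyadic scales is used for matrix games in [10]. The use of more than one smoothing was suggested by Lasry–Lions regularization [12]. The lower bounds use the chains, random rotations and radial cut-offs of [3,15]. Gates that are forced to be binary, and a direction hidden as the sum of a random frame, also occur in [16].

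Section 2 gives the assumptions and some preliminary propositions. The algorithm is presented and analysed in Section 3. Section 4 proves the lower bounds, and Section 5 contains concluding remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear form. For a vector $u$, we write $\max u$ for its largest entry and $\operatorname{osc}u=\max u-\min u$. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend at most on $p$.

## 2. Taylor models and the aggregate function

The following assumptions are used.

- (C1) Each $g_j$, $0\le j\le q$, is $p$ times differentiable on $R^n$, with $p\ge2$, and its $p$th derivative is $L$-Lipschitz.
- (C2) A point $x^0\in\Omega$ is given, and $f(x^0)-\inf_\Omega f\le\Delta$.

The numbers $L$ and $\Delta$ are known. No bound on derivatives of order at most $p$ is assumed, and neither is the weak normal cone condition of [18,20].

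**DEFINITION 2.1** *A method learns about (1) through queries of two kinds. A* sweep *returns all the values $g_0(x),\dots,g_q(x)$ at a chosen point. A* derivative evaluation *returns the derivatives of orders $1,\dots,p$ of one chosen function at a chosen point. Queries may depend on earlier answers and, for a randomized method, on a random seed.*

*Remark 1* Suppose that $\{x\mid\max_{j\ge1}g_j(x)\le\delta_0\}$ is bounded for some $\delta_0>0$, and that the Mangasarian–Fromovitz constraint qualification (MFCQ) holds on $\Omega$. Then $\lambda_0$ in (2) is bounded away from zero for small $\varepsilon$ and $\delta$, since otherwise a limit point would violate MFCQ. Dividing by $\lambda_0$ gives the KKT conditions with errors $O(\varepsilon)$ and $O(\delta)$, with constants depending on the problem. Conversely, normalizing the multipliers of an approximate KKT point gives (2). Our lower bounds therefore apply to KKT points as well.

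Let $\hat g_j$ be the Taylor polynomial of order $p$ of $g_j$ at $\hat x$, and let $e_j=g_j-\hat g_j$. By (C1),

$$\|\nabla^ie_j(x)\|\le\frac{L\|x-\hat x\|^{p+1-i}}{(p+1-i)!},\qquad i=0,1,2.\tag{5}$$

We write $\hat g$ and $e$ for the vectors of these functions. For $\bar x\in\Omega$, define

$$h(x)=(f(x)-f(\bar x),\,g_1(x),\dots,g_q(x)).\tag{6}$$

Then $\max h(\bar x)=0$. If $\max h(x)\le-a<0$, then $x$ is feasible and $f(x)\le f(\bar x)-a$.

For comparison, we first record the cost without truncation. The argument is standard (cf. [5]).

**PROPOSITION 2.2** *Suppose that (C1) and (C2) hold and $r\ge1$. A deterministic method finds an $(\varepsilon,\delta)$-FJ point with at most $(q+1)(3N+1)$ derivative evaluations.*

*Proof* At a feasible point $\bar x$, let $m(d)$ be the maximum of the Taylor polynomials of the $h_j$, evaluated at $\bar x+d$. For $\|d\|\le\ell$, their errors are at most $\varepsilon\ell/6$ in value and $\varepsilon/2$ in gradient. Let $d$ minimize $m(d)+\varepsilon\|d\|/2$ on this ball.

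If $m(d)\le-\varepsilon\ell/2$, then $\max h(\bar x+d)\le-\varepsilon\ell/3$, and we move to $\bar x+d$. This happens at most $3N$ times.

Otherwise $\|d\|<\ell$ and $-\varepsilon\ell/2<m(d)\le0$. Some convex combination of the gradients of the active polynomials then has norm at most $\varepsilon/2$. Its coefficients satisfy (2) at $\bar x+d$. ■

For $t,\Lambda>0$ and $u\in R^{q+1}$, define the aggregate function, its weights and the truncation of $u$ by

$$A(u)=t\ln\sum_j\exp\frac{u_j}t,\qquad\pi(u)=\nabla A(u),\qquad u^\flat_j=\max\{u_j,\ \max u-t\Lambda\}.$$

The vector $\pi(u)$ is a probability vector. Entries far below the maximum are discarded in [18]. Here they are raised to a common floor.

**PROPOSITION 2.3** *For all $u,u',a\in R^{q+1}$:*

(i) $\max u\le A(u)\le\max u+t\ln(q+1)$ *and* $\max u-\pi(u)^{\rm T}u\le t\ln(q+1)$;

(ii) $\|\pi(u+a)-\pi(u)\|_1\le\|a\|_\infty/t$ *and* $A(u+a)\le A(u)+\pi(u)^{\rm T}a+\|a\|_\infty^2/(2t)$;

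(iii) $A(u)+A(u')-2A\big(\frac{u+u'}2\big)\ge\frac t4\|\pi(u)-\pi(u')\|_1^2$;

(iv) $u^\flat\ge u$, $\operatorname{osc}u^\flat\le t\Lambda$ *and* $A(u^\flat)\le A(u)+t(q+1)\exp(-\Lambda)$.

*Proof* (i) The bounds on $A$ are immediate, and $A(u)-\pi(u)^{\rm T}u$ is $t$ times the entropy of $\pi(u)$.

(ii) The derivative of $\pi_j$ in the direction $a$ is $\pi_j(a_j-\pi^{\rm T}a)/t$. The sum of the absolute values of these derivatives is at most $1/t$ times the standard deviation of $a$ under $\pi$, hence at most $\|a\|_\infty/t$. Integrate once for the first inequality and twice for the second.

(iii) Put $b=\sum_j\sqrt{\pi_j(u)\pi_j(u')}$. The left side equals $-2t\ln b$. By the Cauchy–Schwarz inequality,
$$\|\pi(u)-\pi(u')\|_1^2\le(2-2b)(2+2b)\le-8\ln b.$$

(iv) The first two assertions follow from the definition. Truncation multiplies $\sum_j\exp(u_j/t)$ by at most $1+(q+1)\exp(-\Lambda)$. ■

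## 3. Multilevel truncated aggregate algorithm

The algorithm works in phases. Each phase starts at a feasible point $\bar x$, uses the map $h$ in (6), and maintains a splitting

$$h(x)=w+u_0+\dots+u_K,\qquad w,u_l\in R^{q+1}.\tag{7}$$

Level $l$ has weights $\mu_l=\pi(u_l)$ and a point $x_l\in R^n$. The point $x_K$ is always the current iterate $x$. For a length $\rho$ specified below, put

$$D_l=\|\mu_l-\mu_{l-1}\|_1^2+\frac{\|x_l-x_{l-1}\|^2}{\rho^2},\qquad S(y)=\frac t{\rho^2}\sum_{l<K}\|y-x_l\|^2.$$

A *sample at level* $0$ is the vector $Y_0=\nabla e_j(x_0)$, with $j$ drawn from $\mu_0$. A *sample at level* $l\ge1$ is

$$Y_l=\|\mu_l-\mu_{l-1}\|_1\operatorname{sign}(\mu_{l,i}-\mu_{l-1,i})\nabla e_i(x_l)+\nabla e_j(x_l)-\nabla e_j(x_{l-1}).$$

Here $i$ is drawn with probability proportional to $|\mu_{l,i}-\mu_{l-1,i}|$, and $j$ is drawn from $\mu_{l-1}$. The first term is omitted if $\mu_l=\mu_{l-1}$. A sample costs at most three gradients. The expectations telescope:

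$$\sum_{l=0}^KEY_l=\sum_j\mu_{K,j}\nabla e_j(x).\tag{8}$$

**Algorithm 1** (Multilevel truncated aggregate algorithm)

*Data.* The point $x^0$, and a number $T$ with $1\le T\le q^{1/(2p)}$.

*Parameters.* Let $K$ be the least integer with $2^K\ge3600\,T^{2p}$, and set

$$\theta=\min\{r,T\},\quad\eta=\frac\varepsilon{30},\quad\bar\delta=\frac{\eta\theta\ell}{17},\quad\sigma=2^{K/2}\eta,$$
$$\Lambda=\ln(2^{K+3}(q+1)),\quad J=(K+3)\Lambda,\quad t=\frac{\bar\delta}J,\quad\rho=\frac t\eta,\quad s=2^{-K}\rho,$$
$$Z=60\cdot2^KJ\Big(1+\frac{510N}\theta\Big),\qquad B_l=\lceil16(K+1)^22^{K-l}\ln(6Z)\rceil.$$

*Step 0.* Set $x=\hat x=x^0$, and compute all the Taylor polynomials at $\hat x$.

(Start of a phase)

*Step 1.* If $\|x-\hat x\|>T\ell$, set $\hat x=x$ and recompute all the Taylor polynomials. Set $\bar x=x$ and $w=h(x)$. Set $u_l=0$ and $x_l=x$ for every $l$.

(Balancing and sampling)

*Step 2.* While $D_l>2^{-l}$ for some $l\in\{1,\dots,K\}$, *merge at level $l$*: replace $u_{l-1}$ and $u_l$ by their mean, and replace $x_{l-1}$ by the midpoint of $x_{l-1}$ and $x_l$. If $l<K$, replace $x_l$ by the same midpoint.

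*Step 3.* For each $l$, let the *estimate* $v_l$ be the mean of $B_l$ new independent samples at level $l$. However, keep the old $v_l$ if it was drawn in this phase and neither level $l$ nor level $l-1$ has changed since. Set $v=\sum_lv_l$.

(Model step)

*Step 4.* Define
$$m(d)=A\big(w+\hat g(x+d)-\hat g(x)\big)-A(w)+v^{\rm T}d+S(x+d)-S(x).$$
Find $d$ with $\|d\|\le s$ and $m(d)\le-3\eta\|d\|$, such that $\|d\|=s$ or $\|\nabla m(d)\|\le4\eta$. Make a sweep at $x+d$, and update
$$w\leftarrow w+\hat g(x+d)-\hat g(x),\qquad u_K\leftarrow u_K+e(x+d)-e(x),\qquad x\leftarrow x+d.$$

*Step 5.* If $\max h(x)\le-\bar\delta$, go to Step 1. Otherwise, if $\|d\|<s$ and $\|\pi(w)-\pi(u_K)\|_1\le2^{-K/2}$, return $x$ and $\lambda=\pi(w)$.

(Truncation)

*Step 6.* With $a=(w+u_K)/2$, set $u_K=a^\flat$ and $w=2a-a^\flat$. Go to Step 2.

*Remark 2* Any minimizer of $m(d)+3\eta\|d\|$ on $\|d\|\le s$ is admissible in Step 4. Global minimization is not necessary, however. One may follow the steepest descent curve of $m$ from $0$ until it reaches the sphere or the gradient norm is at most $4\eta$. Finding $d$ requires no queries.

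Every step preserves (7). By Proposition 2.3(iv) and the convexity of $\operatorname{osc}$, we have $\operatorname{osc}u_l\le t\Lambda$ for all $l$ whenever Step 4 is entered.

Let $\mathcal B$ be the closed ball of radius $2T\ell$ around $\hat x$. Since $\sigma\ge2L(T\ell)^p$, $\rho\le T\ell$ and $2^k/k!\le2$, inequality (5) gives

$$\|\nabla e_j\|\le\sigma,\qquad\|\nabla^2e_j\|\le\frac\sigma\rho\le\frac{\sigma^2}t\quad\text{on }\mathcal B.\tag{9}$$

We shall also use the identities $\sigma^2s/t=\eta$ and $\eta s=2^{-K}t$. Call an estimate *accurate* if $\|v_l-EY_l\|\le\eta/(K+1)$.

**PROPOSITION 3.1** *Suppose that (C1) holds and that $x_0,\dots,x_K\in\mathcal B$ in Step 3. Conditionally on the past, each new estimate is accurate with probability at least $1-1/(3Z)$.*

*Proof* After Step 2 we have $D_l\le2^{-l}$. Hence (9) gives $\|Y_l\|^2\le2\sigma^22^{-l}$ for every $l$, and so $\|Y_l-EY_l\|^2\le8\eta^22^{K-l}$.

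The mean of $B$ independent centred vectors of norm at most $b$ in a Hilbert space has norm at least $a$ with probability at most $2\exp(-Ba^2/(2b^2))$ [14, Theorem 3.5]. Apply this with $B=B_l$ and $a=\eta/(K+1)$. ■

Progress within a phase is measured by the potential

$$\Pi=A(w)+\sum_{l=0}^KA(u_l)+S(x).$$

By (7) and Proposition 2.3(i), $\Pi\ge\max h(x)$.

**PROPOSITION 3.2** *Suppose that (C1) and (C2) hold. As long as all the estimates drawn so far are accurate, the following hold in each phase.*

(i) *There are at most $8\cdot2^lJ$ merges at level $l$, and at most $16\cdot2^KJ$ executions of Step 6.*

(ii) *All the points $x_l$, and all the trial points of Step 4, are within distance $\theta\ell$ of $\bar x$. In particular they lie in $\mathcal B$.*

(iii) *$\Pi\le\bar\delta$ whenever Step 5 is entered.*

*Proof* We use induction on the steps performed. At the start of the phase, $\Pi\le(K+2)t\ln(q+1)\le\bar\delta$.

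Consider a merge at level $l$. It lowers $\sum_{i<K}\|x-x_i\|^2$ by $\frac12\|x_l-x_{l-1}\|^2$ if $l<K$, and by $\frac34\|x_l-x_{l-1}\|^2$ if $l=K$. Together with Proposition 2.3(iii), this shows that $\Pi$ falls by at least

$$tD_l/4>2^{-l}t/4.\tag{10}$$

Next consider Step 4. By accuracy and (8),

$$\Big\|v-\sum_j\mu_{K,j}\nabla e_j(x)\Big\|\le\eta.\tag{11}$$

Proposition 2.3(ii), (9) and (11) give
$$A\big(u_K+e(x+d)-e(x)\big)-A(u_K)\le v^{\rm T}d+\eta\|d\|+\frac{\sigma^2}t\|d\|^2\le v^{\rm T}d+2\eta\|d\|.$$
Thus Step 4 changes $\Pi$ by at most $m(d)+2\eta\|d\|\le-\eta\|d\|$.

In Step 6 the new vector $w$ is at most $a$ in every entry, so its aggregate is at most $A(a)$. By Proposition 2.3(iii) and (iv), Step 6 changes $\Pi$ by at most
$$-\frac t4\|\pi(w)-\pi(u_K)\|_1^2+\frac{2^{-K}t}8,$$
where $w$ and $u_K$ are the vectors tested in Step 5. Step 6 is reached only if $\|d\|=s$ or $\|\pi(w)-\pi(u_K)\|_1>2^{-K/2}$. In either case, Steps 4 and 6 together lower $\Pi$ by at least

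$$2^{-K}t/8.\tag{12}$$

These decreases prove (iii). During Step 2 and after Step 6, we have $\Pi\ge\max h(x)>-\bar\delta$. So the decreases (10) and (12) add up to at most $2\bar\delta=2Jt$, which proves (i).

Consequently the next trial points are within
$$(16\cdot2^KJ+1)s\le17J\rho=\theta\ell$$
of $\bar x$. The points $x_l$ are convex combinations of iterates of the phase. Since $\|\bar x-\hat x\|\le T\ell$ and $\theta\le T$, assertion (ii) follows. ■

**PROPOSITION 3.3** *Suppose that (C1) and (C2) hold and all estimates are accurate. A pair returned in Step 5 satisfies (2).*

*Proof* Let $x,\mu$ be the iterate and the weights of level $K$ before the last Step 4, and let $x^+,\mu^+$ be their values after it. Then
$$\sum_j\lambda_j\nabla g_j(x^+)=\nabla m(d)-\nabla S(x^+)+\Big(\sum_j\lambda_j\nabla e_j(x^+)-v\Big).$$
The first term has norm at most $4\eta$, since $\|d\|<s$. Before the step we had $\|x_i-x_{i-1}\|\le2^{-i/2}\rho$, so
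$$\|\nabla S(x^+)\|\le2\eta\Big(\sum_{i\ge1}i2^{-i/2}+K2^{-K}\Big)\le18\eta.$$
By (9), (11), the stopping test and Proposition 2.3(ii), the last term has norm at most
$$\sigma\|\lambda-\mu^+\|_1+\sigma\|\mu^+-\mu\|_1+\frac{\sigma^2s}t+\eta\le4\eta.$$
The total is at most $26\eta\le\varepsilon$.

By Step 5 and Proposition 3.2(iii), $|\max h(x^+)|\le\bar\delta$. The last step increased $\operatorname{osc}u_K$ by at most $2\sigma s\le t\Lambda$. Hence (7) and Proposition 2.3(i) give
$$\max h(x^+)-\lambda^{\rm T}h(x^+)\le t\ln(q+1)+\sum_l\operatorname{osc}u_l\le(K+3)t\Lambda=\bar\delta.$$
It follows that $\sum_j\lambda_j|h_j(x^+)|\le2\bar\delta\le\delta$. ■

**THEOREM 3.4** *Suppose that (C1) and (C2) hold and $r\ge1$. With probability at least $2/3$, Algorithm 1 returns an $(\varepsilon,\delta)$-FJ point after at most*

(i) *$(q+1)(1+510N/T)$ derivative evaluations in Steps 0 and 1, and*

(ii) *$CT^{2p}(1+N/\theta)\ln^6(q+N+1)$ sweeps and further evaluations of single gradients.*

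*In particular, for $T=T_*$ the total number of queries is at most*

$$C\Big(q+\frac{qN}{T_*}\Big)\ln^6(q+N+1)\tag{13}$$

*in every dimension $n$.*

*Proof* Each phase except the last ends at a feasible point and lowers $f$ by at least $\bar\delta$. So there are at most $1+\Delta/\bar\delta=1+510N/\theta$ phases.

Suppose that all estimates so far are accurate. For $l<K$, the estimate $v_l$ is redrawn within a phase only after a merge at level $l-1$, $l$ or $l+1$. The estimate $v_K$ is drawn at most once per visit to Step 3. By Proposition 3.2(i), each $v_l$ is therefore drawn at most $30\cdot2^lJ$ times per phase. Thus at most $Z$ estimates are drawn up to and including the first inaccurate one, if there is one. By Propositions 3.1 and 3.2(ii), all estimates are accurate with probability at least $2/3$. On this event the algorithm stops, and Proposition 3.3 applies.

A phase moves the iterate by at most $\theta\ell$. The Taylor polynomials are therefore recomputed at most $510N/T$ times, which proves (i).

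A phase uses at most
$$\sum_l90\cdot2^lJB_l\le C2^KJ(K+1)^3\ln(6Z)$$
gradients, and at most $17\cdot2^KJ$ sweeps. Here $2^K<7200\,T^{2p}\le7200q$, and each of $K$, $\Lambda$ and $\ln(6Z)$ is $O(\ln(q+N+1))$. This proves (ii).

Finally, for $T=T_*$ we have $T^{2p}\le q$ and $T^{2p+1}=q\theta$, which gives (13). ■

If the algorithm is stopped when it exceeds this budget, (13) becomes a worst-case count with the same probability of success.

## 4. Lower bounds

Both lower bounds come from one family of problems. A solution can be reached only by passing $M$ stages in order. Stage $k$ requires a hidden vector $b_k$, which is shared among a group of $m$ constraints. There are $W$ groups, used in rotation, so that each group can change slowly between uses. Auxiliary symbols from Section 3 are reused with new meanings.

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'\le2$. Put
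$$\Psi(a)=\int_0^a\psi,\qquad\Phi(a)=\Psi(a+3)-\Psi(a-3),\qquad P_R(z)=z-R\,\Psi\Big(\frac{\|z\|}R-1\Big)\frac z{\|z\|}.$$
Then $0\le\Phi\le6$ and $\Phi'\ge0$, with $\Phi'=1$ on $[-2,3]$ and $\Phi'=0$ on $[4,\infty)$. The radial map $P_R$ is the identity for $\|z\|\le R$. It satisfies $\|P_R\|\le2R$, $\|DP_R\|\le1$ and $\|D^iP_R\|\le CR^{1-i}$ for $i\le p+1$.

The data of a problem are:

- positive integers $M,W,m,\nu$ and a number $\Gamma\ge1$;
- a $\nu\times M$ matrix $V$ with orthonormal columns $v_k$;
- vectors $a_{k,i}\in R^\nu$, for $k\le M$ and $i\le m$, of norm at most $\Gamma$, whose means $b_k=\frac1m\sum_ia_{k,i}$ are orthonormal.

Let $\tau\in R$, $y\in R^M$ and $w\in R^\nu$, with the conventions $y_0=3$ and $y_{M+1}=0$. For $1\le k\le M$, define
$$\omega_k(y)=\psi(y_{k-1}-2)\big(1-\psi(y_k-2)\big),$$
$$\gamma_k(w)=\psi(2-4\|w-b_k\|^2),\qquad\beta_k(\tau)=\psi\Big(2-\frac{(\tau-4k)^2}{W^2}\Big).$$
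Then $\|\nabla\gamma_k\|\le12$ and $|\beta_k'|\le6$. Write $k\equiv l$ for congruence modulo $W$. For fixed $l$, the functions $\beta_k$ with $k\equiv l$ have disjoint supports. Set

$$\begin{aligned}B(\tau,y)={}&401\sum_k\Big[\Psi(-1-y_k)-\big(\psi(y_k-1)+\psi(y_{k+1}-1)\big)\Phi(y_k)\Big]\\&+14\Big[-\tau+2\Psi(\tau-4)+2\sum_k\psi(y_k-2)\big(\Psi(\tau-4k-4)-\Psi(\tau-4k)\big)\Big].\end{aligned}$$

For $1\le l\le W$ and $1\le i\le m$, set

$$\begin{aligned}\varphi_{l,i}(\tau,y,w)={}&B(\tau,y)+\tfrac12\|w\|^2+\sum_k\omega_k(y)\Big[100\cdot\mathbf 1_{k\equiv l}-10^{-3}\gamma_k(w)\Phi(y_k)\Big]\\&-\sum_{k\equiv l}\beta_k(\tau)\,a_{k,i}^{\rm T}P_{2W}(w).\end{aligned}\tag{14}$$

The derivative $\partial\varphi_{l,i}/\partial y_k$ is bounded by a constant, is nonpositive for $y_k\le0$, and vanishes for $y_k\ge4$. Hence $y^{\rm T}\nabla_y\varphi_{l,i}\ge-C_1M$ for some $C_1\ge1$. Put $R=1+10^4C_1M$.

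The variables of the problem are $x=(\zeta,\tau,z,w,s)$, where $\zeta$ is a scalar, $z$ has dimension $\nu$, and $s$ is a $W\times m$ array. The objective is $f(x)=\zeta$, and the $Wm$ constraints are

$$g_{l,i}(x)=\varphi_{l,i}(\tau,y,w)+\Psi(\|z\|-R+1)+100\Gamma Wm\Big(s_{l,i}-\frac1m\sum_{i'}s_{l,i'}\Big)-\zeta-100,\tag{15}$$

where $y=V^{\rm T}P_R(z)$. Increasing $\zeta$ lowers every constraint, so MFCQ holds everywhere.

**PROPOSITION 4.1** *The origin is feasible for (15), and $f\ge-CM$ on the feasible set. The derivatives of order $p+1$ of the constraints have norm at most $C(1+\Gamma/W^p)$.*

*Proof* At the origin, $\varphi_{l,i}\le100$. Averaging the constraints of one group removes $s$. At a feasible point this gives
$$\zeta+100\ge B+\tfrac12\|w\|^2-\|w\|-M\ge-CM.$$

Consider the first line of (14), and its derivatives of orders $2,\dots,p+1$. Each summand involves at most two neighbouring coordinates of $y$, and $\sum_k|d_k|^i\le\|d\|^i$ for $i\ge2$. So the pure $y$-derivatives are bounded by $C$. At any point, at most two summands indexed by $k$ have a nonzero derivative involving $\tau$. At most one has a nonzero derivative involving $w$, because the $b_k$ are orthonormal. So the remaining derivatives are also bounded by $C$.

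The first derivative in $y$ has norm at most $C\sqrt M\le CR$. The bound of order $p+1$ therefore survives the substitution $y=V^{\rm T}P_R(z)$. By scaling, the second line of (14) contributes at most $C\Gamma/W^p$. The other terms of (15) contribute at most $C$. ■

**PROPOSITION 4.2** *Every $(10^{-4},1)$-FJ point of (15) has $y_M\ge2$. If $W=1$, the first inequality in (2), with $\varepsilon=10^{-4}$, already implies $y_M\ge2$.*

*Proof* Suppose that $y_M<2$. The $\zeta$-component of (2) shows that the multipliers of the constraints have sum at least $1/3$. Normalize them to weights $\mu_{l,i}$ with sum one, and put
$$\mu_l=\sum_i\mu_{l,i},\qquad F=\sum_{l,i}\mu_{l,i}\varphi_{l,i}.$$
The gradient of $\sum\mu_{l,i}g_{l,i}$ with respect to $(\tau,z,w,s)$ has norm at most $3\cdot10^{-4}$.

(a) *The cut-off in $z$ is inactive.* If $\|z\|\ge R-1$, the radial derivative of $F$ with respect to $z$ is at least $-C_1M/(R-1)=-10^{-4}$. Thus in all cases $\psi(\|z\|-R+1)\le4\cdot10^{-4}$. It follows that $\|z\|<R$ and

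$$\|\nabla_{(\tau,y,w)}F\|\le7\cdot10^{-4}.\tag{16}$$

(b) *The weights are almost constant on each group.* The $s$-components give

$$\Big|\mu_{l,i}-\frac{\mu_l}m\Big|\le\frac1{100\Gamma Wm}.\tag{17}$$

Put $a(\tau)=\sum_{l,i}\mu_{l,i}\sum_{k\equiv l}\beta_k(\tau)a_{k,i}$. By (17),

$$\Big\|a(\tau)-\sum_l\mu_l\sum_{k\equiv l}\beta_k(\tau)b_k\Big\|\le0.01,\qquad\|a(\tau)\|\le1.01,\qquad\|a'(\tau)\|\le6.06.\tag{18}$$

(c) *Exactly one stage is current.* Every summand of $B$ is nonincreasing in each $y_k$. Moreover, $\partial B/\partial y_k\le-401$ in each of the following cases:

- $y_k\le-2$;
- $y_k\le3$ and $\max\{y_k,y_{k+1}\}\ge2$.

The other terms of $F$ add at most $400$ to this derivative, so (16) excludes both cases. Let $k$ be the first index with $y_k<2$. Then $y_j>3$ for $1\le j<k$, and $-2<y_j<2$ for $j\ge k$. Near the given point, $\omega_k=1$ and all the other $\omega_j$ vanish.

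(d) *The variable $\tau$ is near $4k$.* We now have

$$\nabla_wF=w-10^{-3}\Phi(y_k)\nabla\gamma_k(w)-DP_{2W}(w)^{\rm T}a(\tau).\tag{19}$$

The middle term has norm at most $0.072$. By (16) and (18), $\|w\|<2$, so $P_{2W}$ is the identity near $w$.

The second line of $B$ telescopes to $14[-\tau+2\Psi(\tau-4k)]$. Its derivative has absolute value $14$ outside $(4k,4k+1)$, whereas $|a'(\tau)^{\rm T}w|<13$. Hence $4k<\tau<4k+1$ and $\beta_k(\tau)=1$.

(e) *The group $l^*\equiv k$ has weight $\mu_{l^*}\ge0.91$.* This is trivial if $W=1$. Otherwise, let $\bar g_l$ be the mean of the constraint values in group $l$. By (2), $\bar g_{l^*}\le1$. For $l\ne l^*$ it follows that
$$\bar g_l\le\bar g_{l^*}-100+2\|w\|\le-95.$$
The groups with $\mu_l<1/(50W)$ have total weight at most $0.02$. For any other group $l\ne l^*$, (17) gives $\mu_{l,i}\ge\mu_l/(2m)$, so that $\sum_i\mu_{l,i}|g_{l,i}|\ge95\mu_l/2$. Since $\sum_{l,i}\mu_{l,i}|g_{l,i}|\le3$, we obtain $1-\mu_{l^*}\le0.02+6/95<0.09$.

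(f) *Contradiction.* By (d), (e) and (18), $\|a(\tau)-b_k\|\le0.19$. Then (16) and (19) give $\|w-b_k\|<1/2$, so $\gamma_k(w)=1$. Hence
$$\frac{\partial F}{\partial y_k}\le-10^{-3}\Phi'(y_k)=-10^{-3},$$
contrary to (16). ■

We now rescale the problem. Suppose that $Wm\le q$, and let $\theta$ satisfy

$$\theta\ge\max\{1,\Gamma^{1/p}/W\},\qquad\text{and either } W=1\text{ or }\theta\ge r.\tag{20}$$

Put $\ell'=C_2\theta\ell$ and $M=\lfloor c_2N/\theta\rfloor$. Replace every function $g$, including the objective, by $10^4\varepsilon\ell'g(x/\ell')$. Repeat constraints until there are exactly $q$.

For large $C_2$ and small $c_2$, Proposition 4.1 shows that (C1) and (C2) hold with $x^0=0$. By Proposition 4.2, every $(\varepsilon,\delta)$-FJ point has $y_M\ge2$. If $N\ge C\theta$, then $M\ge cN/\theta$. Rescaling does not affect what a query reveals, so we continue in the variables of (15).

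Say that $y_k$ is *exposed* at a point if

$$|y_k|\ge1,\quad\text{or}\quad y_{k+1}\ge1,\quad\text{or}\quad\big(y_{k-1}\ge2\text{ and }\|w-b_k\|^2\le\tfrac12\big).\tag{21}$$

If $y_k$ is not exposed, then $\Psi(-1-y_k)$, $\psi(y_k-1)$, $\psi(y_k-2)$ and all the coefficients of $\Phi(y_k)$ vanish near the point. Thus, locally, (14) depends on $y$ only through the exposed coordinates.

**THEOREM 4.3** *Let $N\ge C$, $\delta\ge0$ and $n\ge C(Q+q+N)$. Consider a deterministic method that makes at most $Q$ queries, of which at most $cqN$ are derivative evaluations. There is a problem in $R^n$ satisfying (C1), (C2) and MFCQ for which its output is not an $(\varepsilon,\delta)$-FJ point.*

*Proof* Take $W=1$, $m=q$, $\Gamma=\theta=2$ and $\nu=Q+M+1$. Any remaining variables are unused. Regard the output as a final sweep. We shall set $a_{k,i}=(q/|I_k|)b_k$ for $i\in I_k$ and $a_{k,i}=0$ otherwise, where $|I_k|\ge q/2$. The sets and vectors are chosen as the method runs.

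Charge a derivative evaluation of constraint $i$ to stage $k$ if $|\tau-4k|<2$. Each evaluation is charged to at most one stage. Apply the following rules before answering it.

- If the number of evaluations charged to stage $k$, including this one, is at most $q/2$, exclude $i$ from $I_k$.
- When that number first exceeds $q/2$, *open* the stage. Let $I_k$ consist of the indices not excluded. Choose a unit vector $b_k$ orthogonal to all the vectors $w$ queried so far and to all the $b_j$ already chosen.
- As soon as stages $1,\dots,k$ are all open, choose a unit vector $v_k$ orthogonal to all the vectors $z$ queried so far and to all the $v_j$ already chosen.

After the final sweep, make the remaining choices in the same way.

Each answer is independent of the later choices. Indeed, if stage $k$ is not open, then $b_k^{\rm T}w=0$. So $\gamma_k$ vanishes near $w$, and the terms containing $a_{k,i}$ have value zero. In the differentiated constraint, either $a_{k,i}=0$ or $\beta_k$ vanishes near $\tau$. If $v_k$ has not been chosen, then $y_k=y_{k+1}=0$, and either $y_{k-1}=0$ or stage $k$ is not open. Hence $y_k$ is not exposed.

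With at most $Mq/2$ derivative evaluations, some stage is never opened. The output then has $y_M=0$, so it is not an $(\varepsilon,\delta)$-FJ point. ■

For randomized methods we need a form of the rotation argument of [3,15] in which exact coordinates are revealed.

**PROPOSITION 4.4** *Let $U$ be a uniformly random $\nu\times D$ matrix with orthonormal columns, and let $0<\alpha\le1\le\varrho$. In each of $Q$ rounds, a procedure chooses a vector $w^k$ with $\|w^k\|\le\varrho$, receives $U^{\rm T}w^k$, and then selects some columns to be disclosed. Its choices depend only on what it has received. Suppose that*
$$\nu\ge Q+D+50QD\varrho^2/\alpha^2.$$
*Then, with probability at least $9/10$, we have $|u^{\rm T}w^k|<\alpha$ for every $k$ and every column $u$ not disclosed before round $k$.*

*Proof* Let $E_k$ be the span of the vectors chosen and the columns disclosed before round $k$. Let $\xi_k$ be the normalized projection of $w^k$ onto $E_k^\perp$, omitting it if the projection is zero. The $\xi_k$ form a matrix $\Xi$ with orthonormal columns.

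An orthogonal map that fixes $E_k$ pointwise leaves the earlier observations unchanged when applied to $U$. The conditional law of $U$ is therefore invariant under such maps. It follows that $E(u^{\rm T}\xi_k)^2\le1/(\nu-Q-D)$ for every column $u$. By Markov's inequality, with probability at least $9/10$ the Frobenius norm of $U^{\rm T}\Xi$ is at most $\kappa=\alpha/(\sqrt5\varrho)<1/2$.

On this event, write $w^k=\Xi a+Ub$, where $b$ is supported on the columns disclosed before round $k$. Then $\varrho^2\ge(1-\kappa)(\|a\|^2+\|b\|^2)$, so $\|a\|\le2\varrho$. For any other column $u$,
$$|u^{\rm T}w^k|=|u^{\rm T}\Xi a|\le2\kappa\varrho<\alpha.\qquad■$$

**THEOREM 4.5** *Let $r\ge1$ and $N\ge CT_*$. For each $Q$ there is a number $n_0$, bounded by a polynomial in $Q$, $q$ and $N$, such that the following holds for $n\ge n_0$. Consider a randomized method that makes at most $Q$ queries, of which at most $cqN/T_*$ are derivative evaluations. There is a problem in $R^n$ satisfying (C1), (C2) and MFCQ for which it returns an $(\varepsilon,\delta)$-FJ point with probability at most $1/5$.*

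*Proof* Take
$$\theta=\min\{r,T_*\},\qquad W=\lceil T_*/\theta\rceil,\qquad m=\lfloor q/W\rfloor,\qquad\Gamma=\sqrt m.$$
Then $W\le q$ and $m\le q\theta/T_*=T_*^{2p}$. Hence $\Gamma^{1/p}/W\le\theta$, and (20) holds. Moreover,

$$Mm\ge c\,qN/T_*.\tag{22}$$

Choose $V$ and a $\nu\times Mm$ matrix $U=(u_{k,i})$ independently and uniformly among matrices with orthonormal columns. Put $a_{k,i}=\sqrt m\,u_{k,i}$, so that $b_k=m^{-1/2}\sum_iu_{k,i}$.

Fix the seed of the method, and regard its output as a final sweep. At every query, reveal $U^{\rm T}P_{2W}(w)$ and $y=V^{\rm T}P_R(z)$. These determine all the function values, since $P_{2W}(w)=w$ whenever $\|w-b_k\|^2\le1/2$. Then disclose the following columns:

(a) for a derivative evaluation of $g_{l,i}$, the column $u_{k,i}$ with $k\equiv l$ and $|\tau-4k|<2W$, if there is one;

(b) all the columns $u_{k,1},\dots,u_{k,m}$, whenever $\|w-b_k\|^2\le1/2$;

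(c) the column $v_k$, whenever $y_k$ is exposed.

Rule (a) discloses at most one column per derivative evaluation. Near the queried point, the differentiated constraint involves only disclosed columns. Thus this information determines every answer.

Apply Proposition 4.4 to $U$ with $V$ fixed, and to $V$ with $U$ fixed. Use $Q+1$ rounds, $\alpha=1/(10\sqrt m)$ and $\varrho=\max\{2R,4W\}$. A polynomially bounded $\nu$ suffices. With probability at least $4/5$, at every query each previously undisclosed column has a coordinate smaller than $\alpha$ in absolute value. Assume this from now on.

Consider the first time that rule (b) applies to stage $k$. At least $m/3$ columns of that stage must already have been disclosed by rule (a). Otherwise the undisclosed columns would give
$$\|w-b_k\|^2\ge\frac{2m}3\Big(\frac{0.9}{\sqrt m}\Big)^2>\frac12.$$

We claim that the disclosed columns of $V$ always form an initial segment, and that $v_k$ is disclosed only once rule (b) has applied to stage $k$. Use induction on the queries, and suppose that $y_k$ is exposed for the first time. Neither $v_k$ nor $v_{k+1}$ has been disclosed, so the first two alternatives in (21) are impossible. The third implies that rule (b) applies to stage $k$, and that either $k=1$ or $v_{k-1}$ was disclosed earlier. This proves the claim.

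An output with $y_M\ge2$ requires $v_M$ to have been disclosed. It therefore requires at least $Mm/3$ derivative evaluations. By (22), this exceeds the budget if the constant in the theorem is small enough. So the probability of success, averaged over $U$, $V$ and the seed, is at most $1/5$. The same bound holds for some fixed $U$ and $V$. ■

*Remark 3* Some relation between $n$ and $Q$ is unavoidable, because sufficiently many sweeps approximate all derivatives by finite differences. The functions (15) are $C^\infty$, and both proofs remain valid if a derivative evaluation returns derivatives of all orders.

## 5. Concluding remarks

For problems satisfying (C1) and (C2), with $r\ge1$, $N\ge CT_*$ and sufficiently large dimension, we have determined the worst-case benefit of truncation. By Proposition 2.2 and Theorem 4.3, the deterministic number of derivative evaluations is of order $qN$. By Theorems 3.4 and 4.5, the randomized number is of order $qN/T_*$, up to a factor $\ln^6(q+N+1)$. For gradients and Hessians, the possible saving grows from $q^{1/5}$ to $q^{1/4}$ as the tolerance $\delta$ is relaxed, and it grows no further.

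These results count queries and not arithmetic operations, and no numerical tests have been made. Algorithm 1 uses more sweeps than the method of Proposition 2.2. It is intended for the situation considered in [18], where derivatives are much more expensive than values, and the parameter $T$ trades one cost against the other. The lower bounds concern the whole class and do not impose the weak normal cone condition, so they are consistent with the savings observed in [18].

The exact logarithmic factors remain open, as does the complexity for tolerances $\delta$ well below $\varepsilon\ell$.
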